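# Minimax limits of local additivity in multiple nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear–additive estimation is designed to exploit additivity that holds only locally. We determine how much any estimator can gain from such structure. Let the regression function have $s\ge2$ bounded derivatives and be locally additive throughout a known Lipschitz region $\Omega\subset(-1,1)^p$. Let the errors be Gaussian, and let the design density be bounded above, and bounded below on $\Omega$. For every such region we find the minimax integrated squared error over $\Omega$, up to constants. It is governed by the volumes of the connected components of thin coordinate slabs, and it is attained by a linear estimator that does not use the design density. In the worst case over regions with uniformly $C^\alpha$ boundary, $\alpha\ge1$, its order is $n^{-\beta}$, where
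$$\beta=\min\Big\{\frac{2s}{2s+1},\ \frac{(2s+1)\alpha}{(2s+1)\alpha+p-1}\Big\}.$$
For $s=2$, local additivity therefore guarantees the one-dimensional rate $n^{-4/5}$ if and only if $\alpha\ge4(p-1)/5$. There is no logarithmic loss at the threshold.

*AMS subject classifications:* 62G08, 62C20.

*Keywords:* Multiple nonparametric regression; Local additivity; Global additivity; Minimax lower bound; Connected window.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model
$$Y=r(X)+\varepsilon,\qquad X\in[-1,1]^p,\quad p\ge2.\tag{1.1}$$
When $r$ is only known to have two bounded derivatives, the best rate in mean squared error is $n^{-4/(4+p)}$ [15]. Under the global additive model $r(x)=\sum_j r_j(x_j)$ it improves to $n^{-4/5}$ [16]. Sharp constants for that model are given in [11], and unknown dependent designs are studied in [7].

Several methods lie between these extremes. Studer, Seifert and Gasser [17] shrink the local linear fit towards a global additive fit. Park and Seifert [13] fit an additive model in a cube of half-width $\eta$ around the target point. Gkolemis et al. [10] let the components change from one region to another. Lin, Song and Liu [12] combine the local linear and local additive fits, aiming to adapt to both local and global additivity. Under global additivity, their Theorem 1(4) states an error of order
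$$h^2+(n\eta^{p-1}h)^{-1/2},\tag{1.2}$$
apart from a term that vanishes as the penalty grows. They do not ask what rate is possible when additivity is only local.

On a cube, a function that is additive near every point is globally additive. But the region where a function is locally additive need not be convex, and then the two notions differ. For example, take
$$r(x)=\chi(x_1)\max(x_2,0)^3,\tag{1.3}$$
where $\chi$ is smooth, zero for $x_1\le-1/2$ and one for $x_1\ge1/2$. Remove $[-1/2,1/2]\times[0,1)$ from the open square. On the remaining U-shaped region $r$ is locally additive, but the two arms carry different functions of $x_2$. The role of connected sections in this phenomenon is known in utility theory [4]. To our knowledge, its statistical cost has not been determined in the literature.

We determine this cost for a known region $\Omega$, under the conditions of Section 2.3. The results have three main features.

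(1) For each Lipschitz region, the minimax risk is given up to constants by a geometric formula. The volume $\eta^{p-1}h$ in (1.2) is replaced by the volume of a connected component of a slab.

(2) For $s=2$ and $p\ge3$, the worst-case rate over Lipschitz regions is $n^{-5/(4+p)}$. No choice of penalties, windows or bandwidths can remove the curse of dimensionality there.

(3) For $s=2$, the rate $n^{-4/5}$ holds uniformly over $C^\alpha$ regions exactly when $\alpha\ge4(p-1)/5$. For $p\ge3$ and $\alpha>1$, the optimal rate is polynomially better than that of estimators whose windows extend little beyond the distance to the boundary.

Section 2 states the results, and Section 3 constructs the estimator. Section 4 gives the geometric inequality behind the threshold. Examples are in Section 5, and the proofs are in the Appendix.

## 2. Minimax risk under local additivity

### 2.1. Brief reviews

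The variance $(n\eta^{p-1}h)^{-1}$ of the local additive estimator [13] arises because the $j$th component is estimated from a slab of thickness $h$ in direction $j$ and width $\eta$ in the other directions. To see how far this slab can be enlarged, we first define the classes of functions and regions.

Fix an integer $s\ge2$; the setting of [12,13] is $s=2$. Put $d=p-1$ and $\theta=2s/(2s+1)$. For $r\in C^s([-1,1]^p)$, let $\|r\|_s$ be the largest supremum norm of its derivatives of orders $0,\dots,s$. We call $r$ *locally additive* on an open set $\Omega$ if every point of $\Omega$ has a neighbourhood on which $r$ is additive. Equivalently, $\partial_j\partial_kr=0$ on $\Omega$ for all $j\ne k$. Define
$$\mathscr F(\Omega)=\{r:\ \|r\|_s\le1,\ r\text{ is locally additive on }\Omega\}.$$

For $\alpha\ge1$, put $k=\lceil\alpha\rceil-1$. Let $\|g\|_{(\alpha)}$ be the maximum of the supremum norms of the derivatives of $g$ of orders at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. The class $\mathscr D_\alpha(L)$ consists of the nonempty open sets $\Omega\subset(-1,1)^p$ with the following property. At each boundary point there are orthonormal coordinates, centred at that point, in which
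$$\Omega\cap B(0,1/L)=\{y:\ y_p<g(y_1,\dots,y_d)\}\cap B(0,1/L),\qquad\|g\|_{(\alpha)}\le L.$$
Thus $\mathscr D_1(L)$ is a class of Lipschitz regions.

We write $\delta(x)=\operatorname{dist}(x,\Omega^c)$, and $|\cdot|$ for Lebesgue measure in the relevant dimension. The norm and inner product of $L_2(\Omega)$ are $\|\cdot\|_\Omega$ and $\langle\cdot,\cdot\rangle$.

### 2.2. Connected windows

For $x\in\Omega$, the *connected window* $S_j(x,h)$ is the connected component containing $x$ of the slab $\{y\in\Omega:|y_j-x_j|<h\}$. Set
$$V_j(x,h)=|S_j(x,h)|,\qquad V(x,h)=\min_jV_j(x,h).$$
These functions are nondecreasing in $h$ and lower semicontinuous in $x$. Balancing bias against variance, as in regression with a degenerate design [9], we define
$$h_n(x)=\sup\{h\le1:\ nh^{2s}V(x,h)\le1\},\qquad\Psi_n(\Omega)=\int_\Omega h_n(x)^{2s}\,dx.\tag{2.1}$$

### 2.3. Asymptotic properties

We use the following conditions:

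(C1) $r\in\mathscr F(\Omega)$;

(C2) $\Omega$ is known and belongs to $\mathscr D_1(L)$;

(C3) $X$ has a density $f$ with $f\le f_1$ on the cube and $f\ge f_0>0$ on $\Omega$;

(C4) $\varepsilon$ is independent of $X$ and distributed as $N(0,\sigma^2)$, with $\sigma>0$.

Condition (C3) allows $\Omega$ to be the support of the design or a subregion of it. Throughout, $c$ and $C$ are positive constants depending only on $p,s,\alpha,L,\sigma,f_0,f_1$. Let
$$R_n(\Omega)=\inf_{\hat r}\sup_{r\in\mathscr F(\Omega)}E\|\hat r-r\|_\Omega^2 .$$

**Theorem 1.** *Under (C1)–(C4), the following hold for all $n\ge1$.*

(1) *We have $c\Psi_n(\Omega)\le R_n(\Omega)\le C\Psi_n(\Omega)$. The upper bound is attained by an estimator that is linear in the responses and does not depend on $f$.*

(2) *If estimators may depend on $f$, then for every $x\in\Omega$,*
$$c\,h_n(x)^{2s}\le\inf_{\hat r}\sup_{r\in\mathscr F(\Omega)}E\{\hat r(x)-r(x)\}^2\le C\,h_n(x)^{2s}.$$

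*For the upper bounds, (C4) may be replaced by $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)\le\sigma^2$.*

**Theorem 2.** *Assume (C4), and let $f_0\le f\le f_1$ on the cube. Let $\alpha\ge1$, let $L$ be at least a constant $L_0(p,\alpha)$, and put*
$$\beta=\min\Big\{\theta,\ \frac{(2s+1)\alpha}{(2s+1)\alpha+d}\Big\}.$$

(1) *For all $n\ge1$,*
$$cn^{-\beta}\le\sup_{\Omega\in\mathscr D_\alpha(L)}R_n(\Omega)\le Cn^{-\beta}.$$
*In particular, the supremum is $O(n^{-\theta})$ if and only if $\alpha\ge\theta(p-1)$.*

(2) *There is a single connected region $\Omega\in\mathscr D_\alpha(L)$ with $R_n(\Omega)\ge cn^{-\beta}(\log n)^{-2}$ for all $n\ge2$.*

**Proposition 1.** *Assume (C1)–(C4), and fix $M\ge1$. Suppose that $\hat r(x)$ depends only on the observations with*
$$|X_i-x|\le M\max\{\delta(x),\,n^{-1/(2s+p)}\}.$$
*Then $\sup_{r\in\mathscr F(\Omega)}E\|\hat r-r\|_\Omega^2\ge c_M\,n^{-(2s+1)/(2s+p)}$, where $c_M>0$ may also depend on $M$.*

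For $s=2$, these results have the following consequences.

(a) The best possible replacement for $\eta^{p-1}h$ in (1.2) is $V(x,h)$. On the cube, $V(x,h)\asymp h$, and we recover the additive rate.

(b) The lower bounds in Theorems 1 and 2 hold even though $\Omega$ is known. They therefore apply to every data-driven version of the estimators in [12,13,17]. For $C^2$ boundaries and $p\ge4$, the best uniform rate is $n^{-10/(9+p)}$.

(c) Proposition 1 covers the estimator of [12] when its tuning is nonrandom, its additive window stays in $\Omega$, and its local linear bandwidth is $O(n^{-1/(4+p)})$. So tuned, it cannot beat $n^{-5/(4+p)}$ on any Lipschitz region. For $p\ge3$, this order is minimax over $\mathscr D_1(L)$, but it can be improved by a power of $n$ as soon as $\alpha>1$.

## 3. Algorithm aspects

### 3.1. Selection of weights

A connected window may be long and irregular, and $r$ need not be additive on it. The next inequality shows that its whole volume is nevertheless useful.

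**Lemma 1.** *Under (C2) there is $h_0=h_0(p,L)>0$ such that, for every $r\in C^s([-1,1]^p)$ that is locally additive on $\Omega$,*
$$|r(x)|\le Ch^s\|r\|_s+CV(x,h)^{-1/2}\|r\|_\Omega,\qquad x\in\Omega,\quad0<h\le h_0.$$

As in optimal recovery [5], such an inequality yields linear weights by duality. For $w\in L_2(\Omega)$, put
$$\Phi_x(w)=\sup_{r\in\mathscr F(\Omega)}|r(x)-\langle w,r\rangle|^2+\|w\|_\Omega^2/n.$$

### 3.2. Computation steps

*Step 1.* Fix a dense sequence in $L_2(\Omega)$. Let $w_x$ be its first member with $\Phi_x(w_x)\le\inf\Phi_x+1/n$. This choice is measurable in $x$, because $\Phi_x(w)$ is continuous in $(x,w)$. If $f$ is known, use
$$\tilde r(x)=\frac1n\sum_{i:X_i\in\Omega}\frac{w_x(X_i)Y_i}{f(X_i)}.\tag{3.1}$$

*Step 2.* Define an operator on $L_2(\Omega)$ by $Tg(x)=\langle w_x,g\rangle$. It is Hilbert–Schmidt, as shown in the Appendix. Split its singular value decomposition as $T=T_1+T_2$, where $T_1$ retains the singular values above $1/2$.

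*Step 3.* Let $b=(b_1,\dots,b_N)'$ be a basis of $\mathscr V=(\mathrm{Id}-T_2)^{-1}\operatorname{range}(T_1)$, extended by zero outside $\Omega$.

*Step 4.* With $+$ denoting the Moore–Penrose inverse, set
$$\hat r(x)=b(x)'\Big\{b(x)b(x)'+\sum_{i=1}^nb(X_i)b(X_i)'\Big\}^{+}\sum_{i=1}^nb(X_i)Y_i.\tag{3.2}$$

The modification of least squares in (3.2), and its leave-one-out analysis, come from [8,20]. The basis depends on $\Omega$, $s$ and $n$, but not on the data. This construction serves to show that the lower bounds are sharp. We do not claim that it is fast to compute, or that it adapts to an unknown region.

## 4. Theoretical framework

Small connected windows occur where the boundary has many hills in a coordinate direction. The horizontal sections of a hill are the superlevel sets of a function $g$ of $d$ variables, so we must control the components of these sets.

Let $Q=[-2,2]^d$ and $g:Q\to\mathbb R$. A component $W$ of $\{y\in Q:g(y)>t\}$ has *height* $\max_Wg-t$. Let $N(t,\ell)$ be the number of components of height greater than $\ell$.

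**Lemma 2.** *Let $1<\alpha<\mu\le d$ and $\|g-\min_Qg\|_{(\alpha)}\le A$. Suppose that, for every dyadic $w\le1$, the local maximizers of $g$ on $Q$ meet at most $Aw^{-\mu}$ closed dyadic cubes of side $w$. Then*
$$\int_{\min g}^\infty N(t,\ell)\,dt\le C\ell^{1-\mu/\alpha},\qquad\ell>0.\tag{4.1}$$
*If $\mu<d$, then also*
$$\int_{\min g}^\infty\sum_W|W|^{1-\alpha/d}\,dt\le C,\tag{4.2}$$
*where $W$ runs over the components at level $t$. Here $C=C(d,\alpha,\mu,A)$.*

The proof uses Yomdin's method of polynomial approximation [21]; see [2] for general counting bounds of this type. For an arbitrary $g$ only $\mu=d$ is available, and the argument for (4.2) then diverges logarithmically. The next theorem removes this divergence.

**Theorem 3.** *Let $1<\alpha<d$. If $g:\mathbb R^d\to\mathbb R$ is supported in the unit ball and $\|g\|_{(\alpha)}\le A$, then*
$$\int_0^\infty\ \sum_{W\text{ component of }\{g>t\}}|W|^{1-\alpha/d}\,dt\le C(d,\alpha,A).$$

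This is an endpoint statement in the spirit of Bates's version of Sard's theorem [1]. We prove it by combining a decomposition of Fefferman–Phong type [6] with the Sobolev form of the isoperimetric inequality.

## 5. Examples

**Example 1 (sections with few components).** Let $m_j(x)$ be the $d$-dimensional volume of the component of $\Omega\cap\{y_j=x_j\}$ containing $x$. Inequality (A.3) below gives $V_j(x,h)\ge chm_j(x)$. By Theorem 1,
$$R_n(\Omega)\le Cn^{-\theta}\sum_j\int_\Omega m_j^{-\theta}=Cn^{-\theta}\sum_j\int_{-1}^1\sum_W|W|^{1-\theta}\,dt,$$
where $W$ runs over the components of $\Omega\cap\{y_j=t\}$. The one-dimensional rate therefore holds whenever the number of these components is bounded. This includes convex regions and the U-shaped region of Section 1.

**Example 2 (a corrugated face).** Fix a smooth open convex set $\Omega_0\subset(-1,1)^d\times(-1,0)$ whose boundary contains $[-1/2,1/2]^d\times\{0\}$. Fix $\zeta\in C_c^\infty((0,1)^d)$ with $\zeta\ge0$ and $\max\zeta=1/2$. For disjoint cubes $z_i+w_i(0,1)^d$ in $[-1/4,1/4]^d$, put
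$$g(y)=\sum_iw_i^\alpha\zeta\Big(\frac{y-z_i}{w_i}\Big),\qquad\Omega=\Omega_0\cup\{(y,t):0\le t<g(y)\}.\tag{5.1}$$
The summands have disjoint supports and uniformly bounded norms, so $\|g\|_{(\alpha)}\le C$. Hence $\Omega$ is connected and belongs to $\mathscr D_\alpha(L_0)$ for some $L_0(p,\alpha)$.

Each bump can carry its own function of $x_p$. If $x$ lies in the $i$th bump and $x_p>w_i^\alpha/4$, then $S_p(x,w_i^\alpha/4)$ stays in that bump and has volume at most $w_i^{d+\alpha}$. Such points fill a volume of at least $cw_i^{d+\alpha}$. Consequently,
$$nw_i^{(2s+1)\alpha+d}\le1\quad\Longrightarrow\quad\int_{\text{bump }i}h_n^{2s}\ge cw_i^{(2s+1)\alpha+d}.\tag{5.2}$$

Table 1 lists some of the exponents given by Theorem 2.

**Table 1.** Worst-case exponents for $s=2$.

| $p$ | Full model | $\alpha=1$ | $\alpha=2$ | $\alpha=4$ | Least $\alpha\ge1$ giving $4/5$ |
|---|---|---|---|---|---|
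| 2 | 2/3 | 4/5 | 4/5 | 4/5 | 1 |
| 3 | 4/7 | 5/7 | 4/5 | 4/5 | 8/5 |
| 4 | 1/2 | 5/8 | 10/13 | 4/5 | 12/5 |
| 10 | 2/7 | 5/14 | 10/19 | 20/29 | 36/5 |

## Appendix. Proofs

### A.1. Geometry of Lipschitz regions

Let $\Omega\in\mathscr D_1(L)$. There are $\kappa=\kappa(p,L)\in(0,1)$ and a field $v:\Omega\to\mathbb R^p$, with $|v|\le1$ and $|v(y)-v(z)|\le|y-z|/\kappa$, such that
$$y+u\{v(z)+\xi\}\in\Omega\quad\text{whenever }y,z\in\Omega,\ |y-z|\le\kappa,\ |\xi|\le\kappa,\ 0\le u\le\kappa.\tag{A.1}$$
To see this, note that a constant vector has this property on each ball of a small fixed radius. One takes zero far from the boundary, and otherwise the downward direction of a boundary chart. Combine these vectors $v^{(i)}$ by a Lipschitz partition of unity $(\chi_i)$ supported on the concentric balls of a quarter of that radius. The displacement in (A.1) is the sum of the steps $u\chi_i(z)(v^{(i)}+\xi)$. For small $\kappa$, each successive step starts in the corresponding ball and so stays in $\Omega$.

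The cone with vertex $x$ given by (A.1), and the ball $B(x,\delta(x))$, are convex subsets of $\Omega$. Intersecting them with a slab gives, for $h\le1$,
$$ch\max\{h,\delta(x)\}^d\le V_j(x,h)\le2^ph,\qquad cn^{-1/(2s+1)}\le h_n(x)\le Cn^{-1/(2s+p)}.\tag{A.2}$$
The boundary charts also give $|\{x\in\Omega:\delta(x)\le u\}|\asymp u$ for $0<u\le1$.

Put $\kappa_1=\kappa^2/8$ and $t_0=\kappa^3/24$, and let $\mathbf e_j$ be the $j$th coordinate vector.

**Lemma A.** *Let $x\in\Omega$, $4h/\kappa\le t\le t_0$ and $\tau=x_j+tv_j(x)$. There is a connected, relatively open subset $D$ of $\{y_j=\tau\}$ such that*
$$B(x+tv(x),\kappa_1t)\subset\{y+u\mathbf e_j:\ y\in D,\ |u|<\kappa_1t\}\subset\Omega$$
*and*
$$|D|\ge c\sup_a|S_j(x,h)\cap\{y_j=a\}|\ge cV_j(x,h)/(2h).$$

**Proof.** By (A.1), $\delta(x+tv(x))\ge\kappa t$. Let $D$ be the component containing $x+tv(x)$ of $\{y:y_j=\tau,\ \delta(y)>\kappa_1t\}$. The two inclusions follow from this definition, and the last inequality follows from Fubini's theorem. It remains to bound $|D|$.

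We first observe that $|D|\ge c$ if there are $z\in\Omega$ and $y\in D$ with
$$|v_j(z)|\le\kappa/2,\qquad|y-z|\le\kappa/2,\qquad\delta(y)\ge2\kappa_1t.\tag{$*$}$$
Indeed, by (A.1) the ball $B(y,2\kappa_1t)$ stays in $\Omega$ under every translation $u\{v(z)-v_j(z)\mathbf e_j+\xi\}$ with $0\le u\le\kappa$, $\xi_j=0$ and $|\xi|\le\kappa/2$. Thus $D$ contains a $d$-dimensional ball of radius $\kappa^2/2$. This suffices, since all sections of $\Omega$ have volume at most $2^d$.

If $|v_j(x)|\le\kappa/2$, then $(*)$ holds with $z=x$ and $y=x+tv(x)$. Otherwise write $S=S_j(x,h)$, and let $S'$ be the component containing $x$ of $\{y\in S:|v_j(y)|>\kappa/2\}$. On the connected set $\overline{S'}\cap S$ the function $v_j$ has constant sign. Define on this set
$$\pi(y)=y+u(y)v(y),\qquad u(y)=(\tau-y_j)/v_j(y).$$
Since $|y_j-x_j|<h\le\kappa t/4$, we have $\kappa t/4\le u(y)\le4t/\kappa\le\kappa/2$. Hence $\delta(\pi(y))\ge2\kappa_1t$ by (A.1). The map $\pi$ is continuous, takes values in $\{y_j=\tau\}$, and sends $x$ to $x+tv(x)$. Its image therefore lies in $D$.

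If $S'\ne S$, there is $z\in S\cap\partial S'$. Then $|v_j(z)|=\kappa/2$, and $(*)$ holds with $y=\pi(z)$.

If $S'=S$, consider a section $S\cap\{y_j=a\}$. On it, $\pi(y)=y+(\tau-a)v(y)/v_j(y)$. Here $|\tau-a|\le2t$, and $v/v_j$ has Lipschitz constant at most $6\kappa^{-3}$. Thus $|\pi(y)-\pi(z)|\ge|y-z|/2$ on the section, which gives $|D|\ge2^{-d}|S\cap\{y_j=a\}|$. ∎

The cylinder in Lemma A is joined to $x$ by a segment in $\Omega$, and so lies in $S_j(x,2t)$. Its volume is at least $ctm_j(x)$. Since $t\le t_0$ is arbitrary and $V_j$ is monotone,
$$V_j(x,h)\ge chm_j(x),\qquad h\le1.\tag{A.3}$$

### A.2. Proof of Lemma 1

We use a Sobolev-type integral representation. Take $h_0=\kappa t_0/4$. Choose $K\in C_c^\infty(B(v(x),\kappa_1))$ such that $\int KP=P(0)$ for all polynomials $P$ of degree less than $s$. A translate of a fixed bump times a suitable polynomial has this property, with $K$ and $\nabla K$ bounded uniformly in $x$. Put
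$$F(t)=\int K(z)r(x+tz)\,dz,\qquad0<t\le t_0.$$
Taylor's theorem and the Cauchy–Schwarz inequality give
$$|F(4h/\kappa)-r(x)|\le Ch^s\|r\|_s,\qquad|F(t_0)|\le C\|r\|_\Omega.$$

Now let $4h/\kappa\le t\le t_0$. We have $F'(t)=\sum_j\int K(z)z_j\,\partial_jr(x+tz)\,dz$. Fix $j$, write points as $(y_j,y')$, and identify the set $D$ of Lemma A with a subset of $\mathbb R^d$. Since $D$ is connected and the mixed derivatives vanish, $\partial_jr$ depends only on $y_j$ throughout the cylinder.

Let $K_j(u)=u\int K(u,z')\,dz'$. Averaging over $D$ and integrating by parts, the $j$th term of $F'(t)$ equals
$$\frac1{|D|}\int_D\!\int K_j(u)\,\partial_jr(x_j+tu,y')\,du\,dy'=-\frac1{t|D|}\int_D\!\int K_j'(u)\,r(x_j+tu,y')\,du\,dy'.$$
Its absolute value is at most $Ct^{-3/2}|D|^{-1/2}\|r\|_\Omega$. By Lemma A,
$$|F'(t)|\le Ct^{-3/2}h^{1/2}V(x,h)^{-1/2}\|r\|_\Omega.$$
Integrate over $[4h/\kappa,t_0]$, and use $V(x,h)\le2^p$ to absorb $F(t_0)$. ∎

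### A.3. Proof of Theorem 1

*Part 1: upper bounds.* We claim that
$$\Phi_x(w_x)\le Ch_n(x)^{2s}.\tag{A.4}$$
By (A.2), $1/n\le Ch_n(x)^{2s}$, so it suffices to bound $\inf\Phi_x$. If $2h_n(x)>h_0$, take $w=0$. Otherwise put $h=2h_n(x)$, so that $V(x,h)^{-1}<nh^{2s}$.

By Lemma 1, evaluation at $x$ is bounded by a sum of two seminorms on the space of locally additive functions. The Hahn–Banach theorem splits it into two functionals, each bounded by one of the seminorms. The second is represented by some $w\in L_2(\Omega)$. Thus
$$|r(x)-\langle w,r\rangle|\le Ch^s\|r\|_s,\qquad\|w\|_\Omega^2\le C/V(x,h),$$
which proves (A.4).

The estimator (3.1) has mean $\langle w_x,r\rangle$ and variance at most $(1+\sigma^2)\|w_x\|_\Omega^2/(nf_0)$. This gives the upper bound in (2).

Integrating (A.4) shows that $\|T\|_{HS}^2\le Cn\Psi_n$, and that $\|r-Tr\|_\Omega^2\le C\Psi_n$ for $r\in\mathscr F(\Omega)$. Moreover, $\|T_2\|\le1/2$ and
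$$r=(\mathrm{Id}-T_2)^{-1}T_1r+(\mathrm{Id}-T_2)^{-1}(r-Tr).$$
Consequently,
$$N\le4\|T\|_{HS}^2\le Cn\Psi_n,\qquad\inf_{g\in\mathscr V}\|r-g\|_\Omega^2\le C\Psi_n.\tag{A.5}$$

Add an independent observation $(X_{n+1},Y_{n+1})$. Let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the span of the vectors $(b_l(X_i))_{i\le n+1}$, and let $\Delta$ be its diagonal part. Then $\hat r(X_{n+1})$ is the last entry of $(H-\Delta)\mathbf Y$.

Put $\mathbf r=(r(X_i)1_\Omega(X_i))_{i\le n+1}$. The rows and columns of $H$ with $X_i\notin\Omega$ vanish, and $\sum_{i,l}H_{il}^2\le N$. By exchangeability,
$$\begin{aligned}f_0E\|\hat r-r\|_\Omega^2&\le\frac{E|(H-\Delta)\mathbf Y-\mathbf r|^2}{n+1}\le\frac{2E|H\mathbf r-\mathbf r|^2+2E|\Delta\mathbf r|^2+\sigma^2N}{n+1}\\&\le2f_1\inf_{g\in\mathscr V}\|r-g\|_\Omega^2+\frac{(2+\sigma^2)N}{n+1}.\end{aligned}$$
Together with (A.5), this gives the upper bound in (1).

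*Part 2: lower bounds.* We use Assouad's argument [18]. Suppose that the laws of the data under $r$ and $r^*$ have Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$, so
$$E_r\{\hat r(x)-r(x)\}^2+E_{r^*}\{\hat r(x)-r^*(x)\}^2\ge\tfrac14\{r(x)-r^*(x)\}^2.\tag{A.6}$$
We also use Stein's extension theorem [14, Chapter VI, Theorem 5]. It gives a single linear extension operator $\mathcal E$ that is bounded from $W^{m,q}(\Omega)$ to $W^{m,q}(\mathbb R^p)$ for all integers $m\ge0$ and all $1\le q\le\infty$. The bounds depend on $\Omega$ only through $p$ and $L$.

Let $\epsilon=\inf_xh_n(x)/12>0$. Multiply $u^s(1-u)^s$ by smooth cutoffs at scale $\epsilon$ near $0$ and $1$. This gives $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $\phi(u)=u^s(1-u)^s$ on $[\epsilon,1-\epsilon]$. Its derivatives of orders at most $s$ are bounded independently of $\epsilon$.

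Fix $j$ and $a\in\{0,1/3\}$. A *cell* is a pair $(I,S)$, where $I$ is an open dyadic interval of length at most one, shifted by $a$, and $S$ is a component of $\Omega\cap\{y_j\in I\}$. Call the cell *light* if $n|I|^{2s}|S|\le1$. If the sets of two cells intersect, then both their intervals and their sets are nested. Hence every light cell lies in a maximal light cell, and the maximal light cells have disjoint sets. For each maximal light cell, define on $\Omega$
$$\psi_S(y)=|I|^s\phi\Big(\frac{y_j-\inf I}{|I|}\Big)1_S(y).$$
Since $\Omega\cap\partial S\subset\{y_j\in\partial I\}$, this function is smooth on $\Omega$ and locally depends only on $y_j$. It has bounded derivatives of every order, so $\mathcal E\psi_S$ is smooth. Also $\|\psi_S\|_\Omega^2\le1/n$.

For any finite collection of these cells, put $r_\omega=c_0\sum_S\omega_S\mathcal E\psi_S$ with $\omega_S\in\{0,1\}$, and take $c_0$ small. Disjointness and the $W^{s,\infty}$ bound for $\mathcal E$ give $r_\omega\in\mathscr F(\Omega)$. The $L_2$ bound shows that changing one $\omega_S$ gives a divergence of at most $Cc_0^2\le1/2$. Average (A.6) over $\omega$, integrate over each $S$, and let the collection increase. This yields
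$$R_n(\Omega)\ge c\sum_S\|\psi_S\|_\Omega^2\tag{A.7}$$
for each of the $2p$ pairs $(j,a)$.

Now fix $x\in\Omega$ and a dyadic $h\in[h_n(x)/2,h_n(x))$. For some $j$ we have $nh^{2s}V_j(x,h)\le1$. The grids $h\mathbb Z$ and $1/3+h\mathbb Z$ are at distance $h/3$ from each other. So for some $a$, the distance from $x_j$ to $a+h\mathbb Z$ is at least $h/6$.

For this $(j,a)$, the cell of length $h$ containing $x$ lies in $S_j(x,h)$ and is therefore light. Let $(I,S)$ be the maximal light cell containing it. The endpoints of $I$ belong to $a+h\mathbb Z$, and $h/6\ge\epsilon$. Hence
$$\psi_S(x)\ge(h/12)^s\ge ch_n(x)^s.\tag{A.8}$$
Summing (A.7) over $(j,a)$ and using (A.8) gives the lower bound in (1). Applying (A.6) to $0$ and $c_0\mathcal E\psi_S$ gives the lower bound in (2). ∎

### A.4. Proof of Proposition 1

Put $h=n^{-1/(2s+p)}$. Fix $\phi\in C_c^\infty(0,1)$ equal to one on $[1/4,3/4]$. For $a\in\{0,1/2\}$, consider
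$$r_\omega(y)=c_0h^s\sum_m\omega_m\phi(y_1/h-a-m),\qquad\omega_m\in\{0,1\}.$$
For small $c_0$ these functions belong to $\mathscr F(\Omega)$.

If $\delta(x)\le h$, then $\hat r(x)$ uses only observations within distance $Mh$ of $x$. Changing one $\omega_m$ changes the law of these observations by a divergence of at most $Cc_0^2nh^{2s}(Mh)^p$. This is at most $1/2$ if $c_0$ is small enough in terms of $M$.

By (A.6), for at least one of the two shifts, the risk at $x$ averaged over $\omega$ is at least $c_Mh^{2s}$. Average over the shifts and integrate over $\{x\in\Omega:\delta(x)\le h\}$, which has volume at least $ch$. ∎

### A.5. Proof of Lemma 2

For $t\ge\min g$ all heights are at most $A$, so we may assume $\ell\le A$. Choose a dyadic $w\le1$, with $w\asymp\ell^{1/\alpha}$, such that on each closed dyadic cube $R\subset Q$ of side $w$ a Taylor polynomial $P_R$ of degree $k$ satisfies $|g-P_R|\le\ell/4$.

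Let $M_R$ be the set of local maximizers of $P_R$ on $R$. After rescaling $R$, these sets form a semialgebraic family indexed by the coefficients of the polynomial. The fibres of such a family have a bounded number of connected components [19, Chapter 3]. Every local maximum value is a maximum over the intersection of $R$ with a rational ball, so there are only countably many such values. Hence $P_R$ is constant on each component of $M_R$.

For each $R$ containing a local maximizer of $g$, select one point from each component of $M_R$. The resulting set $Z$ has at most $C\ell^{-\mu/\alpha}$ points.

Let $W$ be a component at level $t$ with height in $(\ell,2\ell]$. The maximum of $g$ over $W$ is attained at a local maximizer $y$, which lies in one of these cubes $R$. Let $W'$ be the component containing $y$ of $\{z\in R:P_R(z)>t+\ell/2\}$. Then $W'\subset W$. The maximum of $P_R$ over $W'$ is attained at a point of $M_R$, and the whole component of $M_R$ through that point lies in $W'$. Thus $W$ contains some $z\in Z$, and $t<g(z)\le t+2\ell$.

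Distinct components at the same level contain distinct points of $Z$. The number of components with height in $(\ell,2\ell]$ therefore has integral at most $2\ell\,\#Z\le C\ell^{1-\mu/\alpha}$. Summing over $\ell,2\ell,4\ell,\dots$ proves (4.1), since $\mu>\alpha$.

For $\min g<t<g(y)$, let $W(y,t)$ be the component containing $y$. The pairs $(y,t)$ whose component has height at most $\ell$ occupy a volume of at most $|Q|\ell$. Taking $\ell=a^{\alpha/\mu}$, we obtain
$$|\{(y,t):|W(y,t)|\le a\}|\le|Q|\ell+Ca\ell^{1-\mu/\alpha}\le Ca^{\alpha/\mu}.$$
The left side of (4.2) equals $\iint|W(y,t)|^{-\alpha/d}\,dy\,dt$, taken over a set of bounded volume. If $\mu<d$, then $\alpha/\mu>\alpha/d$, and the last display bounds this integral. ∎

### A.6. Proof of Theorem 3

In this proof, constants depend only on $d,\alpha,A$. Put $\gamma=1-\alpha/d$, so that $0<\gamma<1-1/d$.

*Part 1: a covering by nondegenerate cubes.* Define
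$$\varrho(y)=\max_{1\le m\le k}\ \max_{|e|=1}|\partial_e^mg(y)|^{1/(\alpha-m)}.$$
This function is bounded and vanishes outside the unit ball. By polarization, all derivatives of order $m\in\{1,\dots,k\}$ at $y$ are bounded by $C\varrho(y)^{\alpha-m}$. For $|z-y|\le u\varrho(y)$ with $u\le1$, Taylor's theorem therefore gives
$$|\partial_e^mg(z)-\partial_e^mg(y)|\le Cu^{\alpha-k}\varrho(y)^{\alpha-m},\qquad1\le m\le k.\tag{A.9}$$

Fix a small $c_0>0$. By Vitali's covering lemma, $\{\varrho>0\}$ is covered by countably many cubes $Q_i=y_i+\rho_i(-1,1)^d$, with $\rho_i=c_0\varrho(y_i)>0$, whose concentric fifths are disjoint. In particular,
$$\sum_i\rho_i^d\le C.\tag{A.10}$$
Write $Q_i^*$ for the closed double of $Q_i$, and put $g_i(z)=\rho_i^{-\alpha}g(y_i+\rho_iz)$ on $Q$. By (A.9), $\|g_i-\min g_i\|_{(\alpha)}\le C$. If $c_0$ is small enough, (A.9) also gives $|\partial_e^mg_i|\ge c$ throughout $Q$, for the pair $(m,e)$ attaining $\varrho(y_i)$.

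We count the dyadic cubes of side $w$ that contain a local maximizer of $g_i$. At most $Cw^{1-d}$ cubes meet $\partial Q$. Interior maximizers are critical points, and there are none if $m=1$. If $m\ge2$, then $\nabla g_i$ is Lipschitz, so a cube containing a critical point lies in $\{|\partial_eg_i|\le Cw\}$.

The one-dimensional sublevel estimate [3] says that if $|\varphi^{(l)}|\ge c$ on an interval, with $l\ge1$, then $|\{|\varphi|\le w\}|\le C_l(w/c)^{1/l}$. Apply it with $l=m-1$ on lines parallel to $e$. The set $\{|\partial_eg_i|\le Cw\}$ then has volume at most $Cw^{1/(m-1)}$. In all cases the number of cubes is at most $Cw^{-d+1/k}$.

Lemma 2 thus applies with a fixed $\mu$ such that $\max(\alpha,d-1/k)<\mu<d$. Let $\mathscr W_i(t)$ be the set of components of $Q_i^*\cap\{g>t\}$. Rescaling (4.2) gives
$$\int_{\min_{Q_i^*}g}^\infty\ \sum_{U\in\mathscr W_i(t)}|U|^\gamma\,dt\le C\rho_i^{\alpha+d\gamma}=C\rho_i^d.\tag{A.11}$$

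*Part 2: passage to whole components.* By the coarea formula, for almost every $t>0$ the set $\{g=t,\ \nabla g=0\}$ has zero $(d-1)$-dimensional Hausdorff measure. Fix such a $t$ and a component $W$ of $\{g>t\}$. Put $J(t)=\{i:t\in g(Q_i)\}$.

Let $\epsilon>0$. The compact set $\partial W$ lies in $\{g=t\}$. It is therefore covered by the cubes $Q_i$, $i\in J(t)$, together with open cubes whose half-sides $\rho'_l$ satisfy $\sum_l(\rho'_l)^{d-1}<\epsilon$. Choose a finite subcover $\mathscr R$.

For $R\in\mathscr R$ with half-side $\rho_R$, let $R^*$ be its closed double. Take a Lipschitz function $0\le\chi_R\le1$ that vanishes on $R$, equals one outside $R^*$, and satisfies $|\nabla\chi_R|\le C/\rho_R$. Then $u=1_W\prod_R\chi_R$ is Lipschitz with compact support. The Sobolev inequality $\|u\|_{L_{d/(d-1)}}\le C\|\nabla u\|_{L_1}$ gives
$$\Big|W\setminus\bigcup_RR^*\Big|^{1-1/d}\le C\sum_R\frac{|W\cap R^*|}{\rho_R}\le C\sum_R|W\cap R^*|^{1-1/d}.$$
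Adding back the sets $W\cap R^*$, we obtain
$$|W|^{1-1/d}\le C\sum_{i\in J(t)}|W\cap Q_i^*|^{1-1/d}+C\epsilon.$$
Let $\epsilon\to0$ and raise both sides to the power $\gamma/(1-1/d)<1$. By subadditivity,
$$|W|^\gamma\le C\sum_{i\in J(t)}\ \sum_{U\in\mathscr W_i(t),\ U\subset W}|U|^\gamma.$$
Sum over $W$ and integrate over $t$. Since $i\in J(t)$ implies $t\ge\min_{Q_i^*}g$, the theorem follows from (A.11) and (A.10). ∎

### A.7. Proof of Theorem 2

By Theorem 1 it suffices to bound $\Psi_n$. By (A.2) we may assume that $n$ is large.

*Part 1: lower bounds.* Inequality (A.2) gives $\Psi_n\ge cn^{-\theta}$ for every region.

Let $w$ be the largest dyadic number with $nw^{(2s+1)\alpha+d}\le1$. In (5.1), use at least $cw^{-d}$ cubes of side $w$. Then (5.2) gives $\Psi_n\ge cw^{(2s+1)\alpha}$. These two bounds prove the lower bound in (1).

For (2), choose disjoint strips of widths $cm^{-2}$, $m\ge1$, in $[-1/4,1/4]^d$. For every large $m$, place at least $c'm^{-2}2^{md}$ cubes of side $2^{-m}$ in the $m$th strip. This defines one region through (5.1). Applying (5.2) to the strip with $2^{-m}=w$ gives $\Psi_n\ge cm^{-2}w^{(2s+1)\alpha}$, and $m\asymp\log n$.

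*Part 2: the upper bound for $\alpha=1$.* Put $u_n=n^{-1/(2s+p)}$. By (A.2),
$$h_n(x)^{2s}\le C\min\{(n\delta(x)^d)^{-\theta},\ u_n^{2s}\}.$$
Recall that $|\{x\in\Omega:\delta(x)\le u\}|\le Cu$. If $d=1$, integration gives $\Psi_n\le Cn^{-\theta}$, which settles $p=2$ for all $\alpha$. If $d\ge2$, then $\theta d>1$, and integration gives $\Psi_n\le Cu_n^{2s+1}$, as required.

*Part 3: reduction to hills.* For $\alpha'>\alpha$ we have $\mathscr D_{\alpha'}(L)\subset\mathscr D_\alpha(CL)$. It therefore remains to treat $d\ge2$ and $1<\alpha\le\theta d$. Define $h_{n,j}$ as in (2.1), with $V_j$ in place of $V$. Then $h_n=\max_jh_{n,j}$, so we may fix $j$.

Take a small constant $\rho>0$. Cover $\{x\in\Omega:\delta(x)<\rho\}$ by at most $C$ balls $B(z,2\rho)$ with $z\in\partial\Omega$. Let $\nu$ be the outer unit normal at $z$. Since $\alpha>1$, the normal has a modulus of continuity that is uniform over the class.

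Suppose that $|\nu_j|<1/2$. The vector $b=-\nu+\nu_j\mathbf e_j$ satisfies $b_j=0$ and $b\cdot\nu\le-3/4$. For small $\rho$ and $x\in\Omega\cap B(z,2\rho)$, the cone $\{x+u(b+\xi):0\le u\le\rho,\ |\xi|\le1/4\}$ lies in $\Omega$. Thus $V_j(x,h)\ge ch$ for $h\le1$. The same bound holds when $\delta(x)\ge\rho$. All these points contribute at most $Cn^{-\theta}$ to $\int h_{n,j}^{2s}$.

Suppose that $|\nu_j|\ge1/2$. Translate $z$ to the origin, and reflect the $j$th coordinate if necessary. By the implicit function theorem, for small $\rho$ the region coincides in $\{|y'|<3\rho,\ |y_j|<20\rho\}$ with $\{y_j<g_0(y')\}$, where $\|g_0\|_{(\alpha)}\le C$ and $|g_0|\le10\rho$.

Take a smooth cutoff $0\le\chi\le1$ that equals one for $|y'|\le2\rho$ and is supported in $\{|y'|<3\rho\}$. Put $g=\chi(g_0+20\rho)$ and $t=y_j+20\rho$. Then $g\ge0$ is supported in the unit ball and $\|g\|_{(\alpha)}\le C$. The hill $\{(y',t):0<t<g(y')\}$ lies in $\Omega$, and its upper part
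$$G=\{(y',t):\rho<t<g(y')\}$$
contains $\Omega\cap B(z,2\rho)$. It suffices to bound $\int_Gh_{n,j}^{2s}$.

*Part 4: the bound on a hill.* For large $n$, (A.2) gives $h_{n,j}\le\rho$. Let $W(y',t)$ be the component of $\{g>t\}$ containing $y'$. For $x=(y',t)\in G$ and $h\le\rho$, the window $S_j(x,h)$ contains the cylinder $W(y',t-h/2)\times(t-h,t-h/2)$. Hence
$$h_{n,j}(x)>h\quad\Longrightarrow\quad|W(y',t)|\le|W(y',t-h/2)|\le a_h:=\frac2{nh^{2s+1}}.\tag{A.12}$$
Moreover, Theorem 3 gives
$$\int_G|W(y',t)|^{-\alpha/d}\,dy'\,dt\le C.\tag{A.13}$$

If $\alpha=\theta d$, then (A.12) gives $h_{n,j}(x)^{2s}\le Cn^{-\theta}|W(y',t)|^{-\alpha/d}$. Now (A.13) yields the bound $Cn^{-\theta}$.

Finally, let $\alpha<\theta d$. The component $W(y',t-h/2)$ has height greater than $h/2$. We bound the volume of the set in (A.12) in two ways: by Markov's inequality with (A.13), and by (4.1) with $\mu=d$. This gives
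$$|\{x\in G:h_{n,j}(x)>h\}|\le C\min\{a_h^{\alpha/d},\ a_hh^{1-d/\alpha}\}.$$
Define $h_*$ by $nh_*^{2s+1+d/\alpha}=1$. Since $2s>(2s+1)\alpha/d$,
$$\int_Gh_{n,j}^{2s}\le C\int_0^{h_*}h^{2s-1}(nh^{2s+1})^{-\alpha/d}\,dh+\frac Cn\int_{h_*}^\infty h^{-1-d/\alpha}\,dh\le Ch_*^{2s+1}=Cn^{-\beta}.$$
Summing over the balls and over $j$ completes the proof. ∎
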